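# Interactive Selection under Pure Differential Privacy: Tight Worst-Case Bounds from the Sparse Vector Technique

Claude

*Autonomous unpublished manuscript*

## Abstract

In private selection, a curator chooses one of $N$ outcomes so as to nearly maximize a score of sensitivity 1. In the non-interactive setting, the Exponential Mechanism (EM) achieves the optimal expected error $\Theta(\log N/\epsilon)$. We determine what replaces this bound in the interactive setting. There, the outcome is a transcript produced jointly with an analyst, and the curator competes with the best score it could guarantee without privacy.

For every finite protocol $T$ we define a combinatorial dimension $d(T)$. We prove that, for $\epsilon\le1$, the optimal expected error under $\epsilon$-differential privacy, in the worst case over scores, is $\Theta(d(T)^2/\epsilon)$. The algorithm attaining this bound accesses the data only through a version of the Sparse Vector Technique (SVT). The lower bound holds for counting scores, on databases of size polynomial in $1/\epsilon$ and the size of the protocol tree.

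In particular, the worst-case error over protocols with $r$ curator moves and $N$ outcomes per analyst strategy is $\Theta(\min\{r,\log N\}\log N/\epsilon)$. For accepting up to $c$ of $k$ candidates, it is $\Theta(c^2\log(2k/c)/\epsilon)$, a factor of order $c$ more than when the candidates are announced in advance.

## 1 Introduction

EM [17] and SVT [8, 12, 20] are two basic tools for making choices under differential privacy (DP). Lyu, Su, and Li [16] compared them. They recommended EM for the **non-interactive setting**, where all queries are available at the start, and kept SVT for the **interactive setting**, where each decision is made before the next query arrives.

The first recommendation is backed by a general theorem. For any set of $N$ outcomes and any score of sensitivity 1, EM has error $O(\log N/\epsilon)$, and no mechanism improves on this for all scores. The goal of this paper is to prove the corresponding theorem for the interactive setting, and to find out whether SVT is the right tool there.

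Suppose, for example, that an analyst proposes $k$ features one at a time. The curator must accept or reject each immediately, and may accept at most $c$. A public rule turns the transcript into a classifier, and the score is the number of records it classifies correctly. One record changes the score of the *whole* transcript by at most one. If the proposals are announced in advance, a single call to EM has error $O(c\log(2k/c)/\epsilon)$. If they are not, one expects to divide the budget among the $c$ acceptances and lose another factor of $c$. Can a better mechanism avoid this loss?

We show that for some scores of sensitivity 1 it cannot, and we answer the same question for every finite pattern of interaction. Our contributions are the following.

1. We define a dimension $d(T)$ for every finite protocol $T$. It equals $\sqrt{\ln N}$ when there is no interaction.

2. We give an $\epsilon$-DP algorithm with expected error $O(d(T)^2/\epsilon)$ for every score of sensitivity 1. It is a sequence of SVT runs, with exponential noise whose scale depends on the query.

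3. We prove a matching lower bound for every $T$ and every $\epsilon\le1$, using a counting score. It extends to $(\epsilon,\delta)$-DP for $\delta\le\epsilon/(100N)$. No argument that fixes a deterministic analyst can prove this bound, because EM achieves $O(\log N/\epsilon)$ against any such analyst known in advance.

4. We compute the dimension in the basic cases. In the worst case, each round of interaction adds the full error of EM, up to about $\log N$ rounds. Beyond that, SVT makes further rounds free.

As with EM, optimality here is in the worst case over scores, and particular scores may be easier. Our constants are absolute, but far from optimized.

Section 2 gives background, and Section 3 states the problem and the main theorem. Sections 4 and 5 prove the upper and lower bounds. Section 6 compares the two settings, Section 7 discusses related work, and Section 8 concludes.

## 2 Background

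A database is a finite multiset of records. Two databases are *neighbors* if one is obtained from the other by adding a record.

**Definition 1 (DP [7, 9]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if, for all neighbors $D,D'$ and all events $S$,
$$\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta .$$
When $\delta=0$ we say $\epsilon$-DP. An interactive mechanism must satisfy this condition for its transcript with every analyst.

A function has *sensitivity* $\Delta$ if it differs by at most $\Delta$ on neighbors. Maxima and minima of functions of sensitivity 1 have sensitivity 1.

Given $N$ outcomes with scores $u(D,\ell)$ of sensitivity 1, EM selects $\ell$ with probability proportional to $e^{\epsilon u(D,\ell)/2}$. Its expected score is within $2(\ln N+1)/\epsilon$ of the maximum [9, Theorem 3.11].

SVT draws one threshold noise $\rho$ and compares each query, plus fresh noise $\nu$, with the noisy threshold. It reports a positive outcome $\top$ or a negative outcome $\bot$. Each of our runs stops at its first $\top$.

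We write $\mathsf{Exp}(b)$ for the exponential distribution on $[0,\infty)$ with mean $b$. Increasing the argument by $a\ge0$ reduces its density, or its tail probability, by a factor of at most $e^{a/b}$. For $\nu\sim\mathsf{Exp}(b)$ we have $\mathbb E(\nu-a)_+=be^{-a/b}$.

## 3 Interactive Selection

### 3.1 Protocols and Error

A *protocol* is a finite rooted tree $T$, with $|T|$ nodes, in which each internal node belongs to the curator or to the analyst. Starting at the root, the owner of the current node publicly chooses a child, until a leaf is reached.

A *score* assigns to each leaf $\ell$ a function $u(D,\ell)$ of sensitivity 1. It is a *counting score* if $u(D,\ell)$ counts the records satisfying a predicate that depends on $\ell$. Both $T$ and $u$ are public. A mechanism is a randomized curator strategy that depends on $D$, and it may keep private state.

The *value* $V_D(v)$ of a node is its score if $v$ is a leaf. It is the maximum value of a child at a curator node, and the minimum at an analyst node. Thus $V_D(\mathrm{root})$ is the best score a non-private curator can guarantee. All values have sensitivity 1.

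**Definition 2.** The *error* of a mechanism is the supremum, over databases $D$ and analysts, of $\mathbb E[V_D(\mathrm{root})-u(D,\ell)]$, where $\ell$ is the leaf reached.

Throughout, "below $v$" includes $v$ itself. A set of nodes is *separated* if no member is an ancestor of another and the lowest common ancestor of any two members is a curator node. Replacing each member by a separated set below it keeps a set separated.

Let $N(v)$ be the largest size of a separated set of leaves below $v$, and let $N=N(\mathrm{root})$. Equivalently, $N$ is the largest number of outcomes the curator can reach against one deterministic analyst.

### 3.2 The Dimension

A *fork* is an analyst node with at least two children.

**Definition 3.** Define $f$ and $d$ from the leaves upward. For a leaf $w$, let $f(w)=0$. For a fork $w$, let $f(w)$ be the second largest value of $d$ among its children, counted with multiplicity. For any node $v$, let
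$$d(v)=\max_A\Big(\sqrt{\ln|A|}+\min_{w\in A}f(w)\Big),$$
where $A$ ranges over nonempty separated sets of leaves and forks below $v$. The *dimension* of $T$ is $d(T)=d(\mathrm{root})$.

Informally, choices with no fork between them merge into one larger choice. For choices with a fork between them, the quantities $\sqrt{\ln|A|}$ add.

**Theorem 1.** There are absolute constants $\kappa,C>0$ such that the following hold for every finite protocol $T$.

(i) For every $\epsilon>0$ and every score of sensitivity 1, Algorithm 2 is $\epsilon$-DP and has error at most $4800\,d(T)^2/\epsilon$.

(ii) For $0<\epsilon\le1$ and $0\le\delta\le\epsilon/(100N)$, there is a counting score for which every $(\epsilon,\delta)$-DP mechanism has error at least $\kappa\,d(T)^2/\epsilon$. This holds even if privacy and accuracy are required only on databases with at most $C|T|^5/\epsilon$ records.

We first collect some properties of the dimension. Let $F(v)$ be the largest $f(w)$ over leaves and forks $w$ below $v$. Then $0\le F\le d$. Both $F$ and $d$ are nonincreasing along paths and vanish at leaves. Call $A$ *optimal for $v$* if it attains $d(v)$ and $|A|\ge2$.

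**Lemma 2.**

(a) If $A$ is a separated set below $v$ and $F(w)\ge d(v)-z$ for all $w\in A$, then $|A|\le e^{z^2}$.

(b) If $d(v)>0$, then $v$ has an optimal set, and so $d(v)\ge\sqrt{\ln2}>0.8$. If $d(v)=0$, no curator node below $v$ has two children.

*Proof.* For (a), replace each $w\in A$ by a leaf or fork below it that attains $F(w)$. The definition of $d(v)$ then gives $\sqrt{\ln|A|}\le z$.

For (b), suppose a singleton $\{w\}$ attains $d(v)>0$. Then $w$ is a fork with a child $v'$ satisfying $d(v')=d(v)$. By induction on height, $v'$ has an optimal set, and this set is also optimal for $v$. Finally, a curator node with two children gives two separated leaves, and hence positive dimension. ∎

**Lemma 3.** If every path contains at most $r$ curator nodes, then
$$\ln N\le d(T)^2\le\min\{r,\log_2N\}\,\ln N .$$

*Proof.* For the first inequality, take a largest separated set of leaves.

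For the second, start with $v$ at the root. While $d(v)>0$, take an optimal set $A$ for $v$. Since $\sum_{w\in A}N(w)\le N(v)$, some $w\in A$ has $N(w)\le N(v)/|A|$. If $w$ is a leaf, stop. Otherwise continue from a child $v'$ of $w$ with $d(v')\ge f(w)$.

Let $m_1,\dots,m_j\ge2$ be the sizes of the sets used. Then $d(T)\le\sum_i\sqrt{\ln m_i}$ and $\prod_im_i\le N$. Each step passes a curator node, so $j\le\min\{r,\log_2N\}$. The Cauchy–Schwarz inequality completes the proof. ∎

## 4 Selecting with SVT

We first treat protocols in which the curator only decides when and where to stop. We then reduce every protocol to a sequence of these.

### 4.1 A Single Run

A *stopping game* is a protocol in which each curator node has at most one child that is not a leaf. Its leaves have scores of sensitivity 1, and we write $U$ for its value function on the given database. Each leaf $w$ also has a public *price* $y(w)\ge t$, where $t>0$ is a parameter. A second parameter $\theta>0$ scales the noise.

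> **Algorithm 1.** $\mathsf{Scan}$: SVT for a stopping game.
>
> 1. Draw $\rho\sim\mathsf{Exp}(\theta/t)$. Let $U_0$ be the value of the root.
> 2. At each curator node reached, list the children $w_1,\dots,w_j$ in a fixed public order, with the non-leaf child, if any, last. Let $S_i=\max_{l\ge i}U(w_l)$.
> 3. For $i=1,\dots,j-1$, *test* $w_i$. That is, draw $\nu_{w_i}\sim\mathsf{Exp}(\theta/y(w_i))$ and let
> $$q=(U_0-S_i)+(U(w_i)-S_{i+1}).$$
> If $q+\nu_{w_i}\ge\rho$, the outcome is $\top$: move to $w_i$ and stop. Otherwise it is $\bot$.
> 4. If all outcomes at this node are $\bot$, move to $w_j$.

The second term of $q$ is the advantage of stopping now. The first is the value already lost, and including it prevents small losses from accumulating over many negative outcomes. The query $q$ has sensitivity 4.

Let $p_D(w)$ be the probability of ending at leaf $w$ when the analyst moves along the path to $w$.

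**Lemma 4.** For neighbors $D,D'$ and every leaf $w$, we have $p_D(w)\le e^{12y(w)/\theta}p_{D'}(w)$.

*Proof.* We use the threshold shift from [16]. The leaf $w$ determines which tests are made and what their outcomes are. At most one outcome is positive, namely that of $w$. Thus $p_D(w)$ is the integral over $z\ge0$ of the density of $\rho$ at $z$, times one factor per test.

Replace $D$ by $D'$ and $z$ by $z+4$. The density loses a factor $e^{4t/\theta}$. No negative factor decreases, because
$$\Pr[q(D)+\nu<z]\le\Pr[q(D')+\nu<z+4].$$
For the positive factor, if there is one,
$$\Pr[q(D)+\nu_w\ge z]\le e^{8y(w)/\theta}\Pr[q(D')+\nu_w\ge z+4].$$
Integrating and using $t\le y(w)$ proves the lemma. ∎

**Lemma 5.** Suppose that $t\ge0.4$ and that, for every $z\ge t$,
$$\text{every separated set of leaves with prices at most }z\text{ has size at most }e^{4z^2}.\tag{1}$$
Then, against any analyst, the final leaf $w$ satisfies $\mathbb E(U_0-U(w))_+\le25\theta\,\mathbb E\,y(w)$.

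*Proof.* Define the *current value* to be $S_i$ just before $w_i$ is tested, and otherwise the value of the current node. We claim that it stays at least $U_0-\rho$ until a positive outcome occurs.

This holds initially, and analyst moves cannot decrease the value. A negative outcome changes the current value from $S_i$ to $S_{i+1}$. If these differ, then $S_i=U(w_i)$, so $U_0-S_{i+1}=q<\rho$. This proves the claim.

Now consider a positive outcome at $w_i$. If $U(w_i)=S_i$, no value is lost. Otherwise $S_{i+1}=S_i$, and
$$U(w_i)\ge\rho-\nu_{w_i}-U_0+2S_i\ge U_0-\rho-\nu_{w_i}.$$
In every case, therefore,
$$U_0-U(w)\le\rho+8\theta y(w)+\sum_{w'\text{ tested}}\big(\nu_{w'}-8\theta y(w')\big)_+ .\tag{2}$$

Whether $w'$ is tested is independent of $\nu_{w'}$. Hence the sum in (2) has the same expectation as
$$\sum_{w'\text{ tested}}\frac{\theta}{y(w')}\,e^{-8y(w')^2}.$$
The tested leaves are children of curator nodes on one path, so they are separated. By (1), the $i$-th smallest of their prices, $y_i$, satisfies $e^{-8y_i^2}\le i^{-2}$. The last sum is thus at most $(\pi^2/6)\theta/t$.

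Finally, $\mathbb E\rho=\theta/t$ and $(1+\pi^2/6)/t\le17t\le17y(w)$. The right side of (2) is nonnegative, so taking expectations proves the lemma. ∎

### 4.2 The General Algorithm

We divide the interaction into phases and pay for them with the potential $\Phi=d+F$. For a phase starting at a node $v$ with $d(v)>0$, define
$$t=\max\{d(v)-F(v),\,0.4\},\qquad y(w)=\Phi(v)-\Phi(w),$$
$$R=\{w\text{ below }v: y(w)<t\}.$$
The region $R$ is a subtree rooted at $v$. It contains no leaf of $T$, since $t\le d(v)\le\Phi(v)$. Within $R$, each of $d$ and $F$ has dropped by less than $t$ from its value at $v$.

A *plan* is a subtree $P\subseteq R$ rooted at $v$ with two properties:

- At each of its analyst nodes, it contains all children that lie in $R$.
- At each of its curator nodes, it contains exactly one child in $R$, if there is any.

An *exit* of $P$ is a node outside $R$ whose parent is in $P$. The plan together with its exits forms a stopping game $G_P$, in which exit $w$ has score $V_D(w)$ and price $y(w)\ge t$. Let $U_P$ be the value of this game at $v$.

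**Lemma 6.**

(a) There are at most $e^{4t^2}$ plans.

(b) Every $G_P$ satisfies (1).

(c) $\max_PU_P=V_D(v)$.

*Proof.* (a) First suppose $t=d(v)-F(v)$. Every node of $R$ has dimension greater than $d(v)-t=F(v)$. An analyst node $w$ with two children in $R$ would therefore have $f(w)>F(v)$, which is impossible. So plans are the maximal paths of $R$ starting at $v$, and their endpoints are separated. These endpoints have $F>F(v)-t=d(v)-2t$, and Lemma 2(a) applies.

Otherwise $d(v)-F(v)<0.4=t$, and every node of $R$ has $F>d(v)-0.8$. Since $e^{0.64}<2$, Lemma 2(a) shows that no curator node has two children in $R$. There is then only one plan.

(b) If $z\ge t$ and $y(w)\le z$, then $F(w)\ge F(v)-z\ge d(v)-2z$. Apply Lemma 2(a).

(c) A plan restricts only the curator, so $U_P\le V_D(v)$. Choose a plan that, at each curator node, keeps a child attaining that node's value whenever such a child lies in $R$. Every curator node of $G_P$ then retains a best move, and backward induction gives equality. ∎

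> **Algorithm 2.** Interactive selection.
>
> 1. Let $\theta=48\,d(T)/\epsilon$, and let $v$ be the root.
> 2. While $d(v)>0$, compute $t$, $y$, and $R$ for $v$, and do the following.
>    - Choose a plan $P$ by running $\mathsf{Scan}$ internally on a single curator node whose leaves are the plans, with scores $U_P$ and prices $t$.
>    - Play $G_P$ with the analyst using $\mathsf{Scan}$, and let $v$ be the exit reached.
> 3. Make the remaining curator moves, which are forced by Lemma 2(b).

*Proof of Theorem 1(i).* The regions do not depend on the data. The final leaf therefore determines where the phases end, and it determines their exit prices $y_1,y_2,\dots$. These telescope:
$$\sum_iy_i\le\Phi(\mathrm{root})\le2d(T).\tag{3}$$

For privacy, fix a final leaf and a sequence of plans. Their joint probability is a product of two factors per phase. By Lemma 4 and $t\le y_i$, the two factors of phase $i$ together change by at most $e^{24y_i/\theta}$ between neighbors. By (3), the product changes by at most $e^{48d(T)/\theta}=e^\epsilon$. Summing over sequences of plans proves $\epsilon$-DP.

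For accuracy, Lemma 6 lets us apply Lemma 5 to both runs in each phase. Conditioned on the earlier phases, the expected decrease of $V_D$ in phase $i$ is at most
$$25\theta t+25\theta\,\mathbb Ey_i\le50\theta\,\mathbb Ey_i .$$
The value cannot decrease after the last phase. By (3), the error is at most $100\,\theta\,d(T)=4800\,d(T)^2/\epsilon$. ∎

## 5 A Matching Lower Bound

Before a fork, the curator must consider both continuations, although only one will occur. The continuations *not* taken along a path are disjoint subtrees, so a single record can contribute to all of them while having sensitivity 1. Privacy then limits how good these continuations can be in total. If the analyst flips fair coins, they are on average exactly as good as the continuations taken.

Write $d=d(T)$, and set
$$m_0=2^{52},\qquad\lambda=\sqrt{\ln m_0}>6,\qquad s_0=52\lambda .$$
We assume $d\ge2s_0$, and treat bounded $d$ at the end.

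### 5.1 A Skeleton of the Protocol

**Lemma 7.** If $d(v)\ge s>s_0$, there is a separated set $A$ of leaves and forks below $v$ with $|A|\ge m_0$ and $\min_Af\ge s-52\sqrt{\ln|A|}$.

*Proof.* If some $v'$ below $v$ with $d(v')\ge s-51\lambda$ has an optimal set of size at least $m_0$, that set works. Assume there is no such node.

We build separated sets $A_1,\dots,A_{52}$ with $|A_i|\ge2^i$ and $f\ge s-i\lambda$ on $A_i$. Let $A_1$ be optimal for $v$. For $i\le51$, each member of $A_i$ has $f>0$, so it is a fork with a child of dimension at least $s-i\lambda$. Replace the member by an optimal set for that child. This set has between $2$ and $m_0$ elements, each with $f\ge s-(i+1)\lambda$. The replacements give $A_{i+1}$, and $A_{52}$ satisfies the lemma. ∎

Apply Lemma 7 at the root with $s=d$. Having obtained $A$, let $s'=s-52\sqrt{\ln|A|}$.

- If $s'\le s_0$, stop. Each $w\in A$ is called a *final cell* and is its own *twin*.
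- If $s'>s_0$, each $w\in A$ is a fork with two children of dimension at least $s'$. Call these two children *cells*, and make them twins. Repeat the construction at each of them with $s'$ in place of $s$.

Write $\bar x$ for the twin of a cell $x$. A *play* $\tau$ is the set of cells on the path to a final cell. Each step lowers $s$ by at least $s_0$, so a play has at most $d$ cells. The sizes $m_i\ge m_0$ of the sets along any play satisfy
$$\sum_i\sqrt{\ln m_i}\ \ge\ \frac{d-s_0}{52}\ \ge\ \frac d{104}.\tag{4}$$

The *skeleton* consists of the paths to the final cells and everything below those cells. Above the final cells, it branches only at curator nodes and at the chosen forks. Our analyst stays in the skeleton, flips a fair coin at each chosen fork, and follows a fixed rule below the final cells.

### 5.2 The Hard Databases

For each cell $x$ and each play $\tau$, define functions on plays $\tau'$ by
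$$I_x(\tau')=\mathbf 1[x\in\tau'],\qquad J_\tau(\tau')=\sum_{x\in\tau}I_{\bar x}(\tau').$$
The nodes $\bar x$, for $x\in\tau$, root disjoint subtrees. Hence $J_\tau$, like $I_x$, takes values in $\{0,1\}$.

For each of these functions $Q$, the record universe has a positive record and a negative record. The score counts records as follows.

- At a leaf below the final cell of $\tau'$, the positive record counts if $Q(\tau')=1$, and the negative record counts if $Q(\tau')=0$.
- At a leaf whose path leaves the skeleton by a curator move, no record counts.
- At a leaf whose path leaves the skeleton by an analyst move, every record counts.

This is a counting score. Neither party gains by leaving the skeleton, so $V_D(\mathrm{root})$ is the value of the game on the skeleton. We may also assume that the mechanism never leaves it. Indeed, finishing by a fixed rule instead of leaving is post-processing and cannot lower the score.

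We describe a database by a signed count $h(Q)\in\mathbb Z$ for each $Q$, meaning $|h(Q)|$ records of the corresponding sign. Changing one count by one gives a neighbor. The score of $\tau'$ is $\sum_Qh(Q)Q(\tau')$, plus a term that is the same for all plays.

Fix $\sigma>0$. Independently draw $\xi_x\sim\mathcal N(0,\sigma^2)$ for every cell, and a Laplace variable $\gamma_\tau$ of scale $1/\epsilon$ for every play. Define $D=D(\xi,\gamma)$ by
$$h(J_\tau)=\lfloor\gamma_\tau\rfloor,\qquad h(I_x)=\lfloor\xi_x\rfloor-\sum_{\tau:\ \bar x\in\tau}\lfloor\gamma_\tau\rfloor .$$
This database has two properties.

**(P1)** Up to the common term, the score of a play $\tau$ is $\sum_{x\in\tau}\lfloor\xi_x\rfloor$.

**(P2)** The *$\tau$-shift*, which subtracts one from $\gamma_\tau$ and from $\xi_{\bar x}$ for every $x\in\tau$, lowers $h(J_\tau)$ by one and changes no other count. It thus produces a neighboring database $D^\tau$.

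### 5.3 Private and Non-Private Scores

**Lemma 8.** If the mechanism is $(\epsilon,\delta)$-DP with $\delta\le\epsilon/N$, the play $\boldsymbol\tau$ it produces satisfies
$$\mathbb E\sum_{x\in\boldsymbol\tau}\xi_x\le3\epsilon\sigma^2+d/2 .$$

*Proof.* Let $P_D(\tau)$ be the probability of $\tau$ on database $D$, including the analyst's coins. Draw all those coins in advance, and let $\beta(\tau)$ be the probability that they are consistent with $\tau$. At most $N$ plays are consistent with any setting of the coins, so $\sum_\tau\beta(\tau)\le N$. Applying privacy for each setting and using (P2),
$$P_D(\tau)\le e^\epsilon P_{D^\tau}(\tau)+\delta\beta(\tau).\tag{5}$$

Let $\Lambda_\tau$ be the density of $(\xi,\gamma)$ at the $\tau$-shifted point, divided by its density at the original point. The Gaussian and Laplace densities give
$$\ln\Lambda_\tau\ge-\epsilon+\frac1{\sigma^2}\sum_{x\in\tau}\Big(\xi_{\bar x}-\frac12\Big).\tag{6}$$
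By a change of variables, $\mathbb E\Lambda_\tau=1$ and $\mathbb E[\Lambda_\tau P_{D^\tau}(\tau)]=\mathbb EP_D(\tau)$. Multiply (5) by $\Lambda_\tau$, take expectations, and sum over $\tau$:
$$\mathbb E\Lambda_{\boldsymbol\tau}\le e^\epsilon+\delta N\le e^{2\epsilon}.$$
Jensen's inequality and (6) now yield
$$\mathbb E\sum_{x\in\boldsymbol\tau}\xi_{\bar x}\le3\epsilon\sigma^2+d/2 .$$

Given $(\xi,\gamma)$, a cell and its twin are equally likely to be visited. The curator reaches a fork before it sees that fork's coin, and final cells are their own twins. We may therefore replace $\xi_{\bar x}$ by $\xi_x$ in the expectation. ∎

The last paragraph of the proof is where interaction matters. It fails for a curator who knows the analyst's coins in advance.

**Lemma 9.** Let $Y$ be the value of the game on the skeleton in which play $\tau$ pays $\sum_{x\in\tau}\xi_x$. Then $\mathbb EY\ge\sigma d/416$.

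*Proof.* By scaling, take $\sigma=1$. For $m\ge m_0$, let $W_m$ be the maximum of $m$ independent copies of the minimum of two independent standard Gaussians. Put $a=\frac12\sqrt{\ln m}\ge3$.

Integrating the Gaussian density over $[a,a+1]$ shows that one copy is at least $a$ with probability at least
$$\frac{e^{-(a+1)^2}}{2\pi}\ge e^{-2a^2}=m^{-1/2}.$$
Hence $\Pr[W_m<a]\le e^{-\sqrt m}$. Comparing $W_m$ with a single copy gives $\mathbb Ee^{-2W_m}\le2e^2$. By Cauchy–Schwarz,
$$\mathbb Ee^{-W_m}\le e^{-a}+4e^{-\sqrt m/2}\le2e^{-a}\le\tfrac12e^{-\sqrt{\ln m}/4}.\tag{7}$$

Consider a node $v$ at which the construction chose a set $A$ of size $m$. Let $Y_v$ be the value at $v$, counting only cells strictly below $v$.

If $A$ is not final, the curator can choose the fork in $A$ whose cells $x,\bar x$ maximize $\min\{\xi_x,\xi_{\bar x}\}$. Thus $Y_v\ge W_m+\min\{Y_x,Y_{\bar x}\}$. The deeper weights are independent of this choice and of $W_m$, so (7) gives
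$$\mathbb Ee^{-Y_v}\le e^{-\sqrt{\ln m}/4}\max_{x'}\mathbb Ee^{-Y_{x'}},$$
where $x'$ ranges over the cells of the forks in $A$.

If $A$ is final, $Y_v$ is a maximum of $m$ Gaussians, which stochastically dominates $W_m$. So $\mathbb Ee^{-Y_v}\le e^{-\sqrt{\ln m}/4}$.

Induction and (4) give $\mathbb Ee^{-Y}\le e^{-d/416}$. Jensen's inequality completes the proof. ∎

*Proof of Theorem 1(ii).* Rounding lowers the payoff of any play by between $0$ and $d$. By (P1) and Lemmas 8 and 9,
$$\mathbb E\big[V_D(\mathrm{root})-u(D,\ell)\big]\ge\frac{\sigma d}{416}-3\epsilon\sigma^2-\frac{3d}2 .$$
With $\sigma=d/(2496\,\epsilon)$, the right side equals
$$\frac{d^2}{12\cdot416^2\,\epsilon}-\frac{3d}2 .$$
Since $\epsilon\le1$, this is $\Omega(d^2/\epsilon)$ once $d$ exceeds an absolute constant $d_0\ge2s_0$.

To bound the database size, give the mechanism the database obtained by clipping every signed count to $[-H,H]$, for an integer $H$. It has at most $2|T|H$ records. Clipping maps neighbors to equal or neighboring databases, so the argument above still applies, with scores evaluated on the unclipped $D$.

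There are at most $|T|$ cells and $|T|$ plays, and $d\le|T|$ by Lemma 3. Each count therefore has $L^2$ norm $O(|T|/\epsilon)$, and $\mathbb E|D|^2=O(|T|^4/\epsilon^2)$. The loss on $D$ is at most $|D|$, so the event $|D|>H$ contributes at most $\mathbb E|D|^2/H$ to the expected loss. For $H$ a sufficiently large multiple of $|T|^4/\epsilon$, this is less than half of our bound. Some database with at most $H$ records, which clipping leaves unchanged, thus has expected loss $\Omega(d^2/\epsilon)$.

It remains to treat $0<d\le d_0$, since $d=0$ is trivial. Take two separated leaves $\ell_1,\ell_2$ as the only final cells, and define the score as above. On the empty database one of them, say $\ell_2$, has probability at least $1/2$. Add $g=\lceil1/\epsilon\rceil$ positive records of type $I_{\ell_1}$. Applying privacy $g$ times, $\ell_2$ still has probability at least $e^{-2}/2-g\delta\ge1/20$. The error is at least $1/(20\epsilon)\ge d^2/(20d_0^2\epsilon)$. ∎

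## 6 SVT versus EM

If the analyst announces a deterministic strategy in advance, the protocol has no forks and its dimension is at most $\sqrt{\ln N}$, with equality for the worst strategy. Theorem 1 then recovers the error of EM up to a constant. This is consistent with the recommendation of [16], where constant factors matter. We now compute the cost of interaction. All bounds below are for $\epsilon$-DP with $\epsilon\le1$, in the worst case over scores of sensitivity 1.

**Corollary 10 (Rounds).** Suppose the curator chooses $r$ times among $m\ge2$ options, and the analyst sends one bit between consecutive choices. The optimal error is $\Theta(r^2\log m/\epsilon)$.

Over all protocols with at most $r\ge1$ curator moves and at most $N\ge2$ outcomes per analyst strategy, the largest optimal error is $\Theta(\min\{r,\log N\}\log N/\epsilon)$.

*Proof.* In the first protocol, taking $A$ to be the children of the root and using induction gives $d\ge r\sqrt{\ln m}$. Lemma 3 gives equality.

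For the second claim, the upper bound is Lemma 3. For the lower bound, use $r'=\min\{r,\lfloor\log_2N\rfloor\}$ rounds with $m=\lfloor N^{1/r'}\rfloor\ge N^{1/(2r')}$ options. ∎

**Corollary 11 (Sparse vectors).** Let $1\le c\le k$. In each of $k$ rounds, the analyst proposes a candidate from a finite set of size at least two, and the curator answers $\top$ or $\bot$. The protocol stops after $c$ positive answers. The optimal error is $\Theta(c^2\log(2k/c)/\epsilon)$.

*Proof.* For the lower bound, use $c$ blocks of $b=\lfloor k/c\rfloor$ rounds. With the proposals in a block fixed, the $b+1$ ways to give at most one $\top$ lead to separated nodes. Before the last block these nodes are forks, and in the last block we extend them to leaves. Induction gives $d\ge c\sqrt{\ln(b+1)}$, and $b+1\ge\sqrt{2k/c}$.

For the upper bound, note that $N=\sum_{i\le c}\binom ki\le(ek/c)^c$. Repeat the proof of Lemma 3. At most one member of a separated set below $v$ is reached from $v$ without a further $\top$. Choose $w$ among the others, with $N(w)\le N(v)/(|A|-1)$. There are then at most $c$ steps, and $\prod_i(m_i-1)\le N$. Hence
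$$d^2\le c(\ln N+c\ln2)\le c^2\ln(2ek/c).\qquad∎$$

The table summarizes the optimal errors, omitting constants and the factor $1/\epsilon$.

| Protocol | Strategy announced (EM) | Interactive (SVT) |
|---|---|---|
| $r$ rounds of $m$ options | $r\log m$ | $r^2\log m$ |
| Up to $c$ of $k$ candidates | $c\log(2k/c)$ | $c^2\log(2k/c)$ |
| Worst protocol with $N$ outcomes | $\log N$ | $\log^2N$ |

Here the entire transcript has one score of sensitivity 1. This differs from the top-$c$ objective in [16], where one record may affect all $c$ selected scores.

## 7 Related Work

SVT is due to Dwork et al. [8] and was developed in [12, 20]. Lemma 4 follows the privacy proof presented by Lyu, Su, and Li [16]. Exponential noise and outcome-dependent budgets for SVT appear in Ding et al. [6], and outcome-dependent privacy accounting in Ligett et al. [14]. Our additions are the queries in Algorithm 1 and the decomposition of a protocol into phases. The recursion defining $d$ is in the spirit of the Littlestone dimension [15] and the rank of a tree [10].

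For non-interactive selection, EM [17] is matched by packing arguments of the kind used in [11]. Steinke and Ullman [21] proved tight selection bounds under approximate DP by fingerprinting. The change of measure in Lemma 8 is a relative of those correlation arguments. Randomizing over databases with the same query answers, as the variables $\gamma_\tau$ do, follows Bhaskara et al. [2]. Asi et al. [1] study non-interactive selection through restricted data-access primitives, including SVT.

The closest work on the cost of interaction concerns answering queries. Bun, Steinke, and Ullman [3] separate the offline, online, and adaptive models for particular query families. Cohen et al. [5] prove lower bounds for online threshold queries. Nikolov, Tang, and Ullman [19] and Nikolov and Tang [18] show that, for linear queries on large databases under approximate DP, the cost is polylogarithmic. The latter paper also proves that some growing factor is necessary, by descending a binary tree of queries.

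Selection under continual observation [13] and the separation in [4] concern a different model, in which the data arrive over time. To our knowledge, a characterization of private selection for every finite protocol, and the $\log^2N$ lower bound it implies, are new.

## 8 Conclusion

We have determined, up to absolute constants, the worst-case expected error of $\epsilon$-DP selection in every finite protocol, for $\epsilon\le1$. The quantity $\ln N$ in the guarantee of EM is replaced by $d(T)^2$, which can be as large as order $\ln^2N$, and a sequence of SVT runs always attains the bound. The characterization also holds for $\delta\le\epsilon/(100N)$. We have not determined the error for larger $\delta$, or for databases much smaller than the protocol tree.
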